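\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\M}{\mathsf M}
\newcommand{\Hact}{\mathsf H}
\newcommand{\cC}{\mathcal C}
\newcommand{\pl}{\underline p}
\newcommand{\pu}{\overline p}
\newcommand{\one}{\mathbf 1}
\title{Reputation with a Control Group:\\ What Gradual Evaluation Can Reveal about a Patient Adviser}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
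An adviser who dislikes reputational risk can withhold projects until the organization forgets how to test her. We ask how much any organization can learn about her. The organization commits to an arbitrary implementation rule but cannot pay or dismiss the adviser. Nobody knows her ability, and evidence is public. We study the limit in which one project reveals little and a career could reveal everything. Memory then matters through one number: the surplus she loses by waiting it out. When this number is positive, we characterize the attainable distributions of final reputation, except those that stop at low beliefs where she herself wants more tests. Besides having the right mean, a distribution must satisfy a participation inequality on each of its tails. We obtain in closed form the largest probability of exposing a low-ability adviser, and a rule that attains it. With quadratic career returns, this probability is exponentially small in the square root of the career weight.
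\end{abstract}
\medskip
\noindent\textit{Keywords:} reputation; career concerns; organizational design; organizational memory; dynamic information design.

\section{Introduction}\label{sec:intro}

A firm relies on an engineer who warns that its projects need an expensive, fully supported implementation. Management would like to know whether she is right. It can find out by having projects carried out with the ordinary procedure, and it is prepared to train workers and reward them for doing so. The engineer, however, decides which projects go forward. She sees each result as it arrives, and she can stop whenever the remaining tests put too much of her reputation at risk. If she stops for long enough, nobody will remember the ordinary procedure, and she can return to work without being tested.

\citet{LL2026} show that such an interruption can occur in equilibrium. In their example it disappears when practical knowledge is mechanically preserved. They leave open how organizational arrangements should be ranked, and whether preservation can be achieved through workers' own decisions. The present paper takes up this design problem. Among all the ways of training, rewarding and directing workers, which does the most to expose a low-ability adviser, and how much does it achieve?

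We keep their adviser, who has concave career returns and shares the public's uncertainty about her ability. We replace their workers by an arbitrary rule for implementing released projects, and we let the standard procedure survive any given period of disuse. The organization can commit to its rule but cannot pay or dismiss the adviser. Our two theorems concern the limit in which each project provides little evidence, while a career contains enough projects to settle the question. Any failure to learn is therefore a failure of incentives.

Memory enters through the surplus that the adviser gives up by waiting until the procedure is lost. We call this her \emph{stake}. The first theorem describes what can be learned when the stake is positive. It would not be enough for the adviser to prefer the whole distribution of final reputations to an interruption. Gradual evidence takes her through intermediate beliefs, and she can reconsider at each of them. We show that these opportunities reduce to a simple test: she must accept every lower tail and every upper tail of the distribution, each regarded as a lottery of its own. The test is necessary under every organization. It is also sufficient for distributions with the right mean that avoid an explicit interval of low beliefs, where she would ask for further tests anyway.

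The second theorem solves the design problem for a positive stake. The best organization keeps the adviser on probation until her reputation has recovered sufficiently from its lowest point. We compute the resulting probability of exposure for every smooth career return with negative second derivative. To see its form, take quadratic returns with weight $\beta$, a stake $s$, and a gain $\Delta$ from using the standard procedure when the adviser has low ability. Complete learning is attainable if and only if
\[
\sqrt\beta\le\sqrt s+\sqrt{s+\Delta}.
\]
For large $\beta$, the best attainable probability of exposure from an initial reputation $p_0$ is a constant times $\exp(-p_0\sqrt{\beta/s})$. If the adviser had to consent only once, a probability of order $1/\beta$ would be within reach.

These results change the case for preserving knowledge. Longer memory enlarges what an organization can attain. But suppose that workers simply test the adviser whenever this pays on their own project. If her career concerns are strong and she starts in the range where they would test, nothing is learned in the limit, and longer memory only lengthens her absence. Preservation has to be combined with a promise to stop testing. We give conditions under which bonuses to privately trained workers deliver both, at vanishing cost.

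\subsection{Related literature}

The adviser's motive goes back to \citet{HR1986}, where a manager avoids investments that reveal her ability. \citet{LV2026} show that cheaper client effort can silence such an expert. \citet{LL2026} add perishable practical knowledge and construct an equilibrium with an interruption. These last two papers take the recipients' incentives as given. Here the recipients' behavior is the object of design.

In \citet{KG2011}, every distribution of beliefs with the correct mean is feasible. Our first theorem describes what remains when evidence is gradual and the person evaluated can withdraw. The closest design paper is \citet{McClellan2022}. His agent pays for experiments and may quit, and the optimal approval threshold falls with the running minimum of beliefs. Our optimal rule has that shape, which we do not claim as new. Here the cost of experimenting is the dispersion of beliefs itself, and the outside option comes from forgetting. We also characterize the feasible distributions, and not only an optimum. \citet{CD2026} study dynamic tests of a privately informed agent who can manipulate them.

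The mathematics is related to the theory of bounded mean oscillation begun by \citet{JN1961}. With quadratic returns, the right to withhold bounds the remaining variance of reputation at every history, which is the defining property of that class of martingales. The geometry of our first theorem is the correspondence between constrained martingales and monotone rearrangements in \citet{SZ2016}, which extends \citet{Klemes1985}. We use Vasyunin's splitting argument \citep[see][]{SV2011}. For quadratic returns and $\Delta=0$, the middle branch of our exposure formula is the one-sided bound of \citet{VV2014}. The verification uses the martingales of \citet{AY1979}, and in the quadratic case the rule resembles the inspection scheme of \citet{Page1954}. Our contribution is to show that this geometry describes what organizations can achieve, to implement it with exact incentives, and to find the optimum with general career returns, bounded beliefs and a productive value of information. All the arguments we need are given below.

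Section~\ref{sec:model} sets out the model, and Section~\ref{sec:part} studies the adviser's participation. Section~\ref{sec:main} states the two theorems. Section~\ref{sec:memory} examines memory and the workers' incentives, and Section~\ref{sec:conclusion} concludes. The appendices contain the longer proofs.

\section{The model}\label{sec:model}

\subsection{The adviser and the projects}

Dates are $t=0,1,\ldots$. The adviser's ability $\theta\in\{B,G\}$ is fixed and observed by nobody. Her \emph{reputation} $p_t$ is the common probability of $G$ at the start of date $t$, with $p_0\in(0,1)$.

At each date she releases a project or withholds it. A released project receives either standard implementation, $\M$, or intensive implementation, $\Hact$. Its expected surplus is
\[
u_t=\begin{cases}
0&\text{if the project is withheld},\\
U&\text{under }\Hact,\\
U+\Delta-dp_t&\text{under }\M,
\end{cases}
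\qquad U>0,\quad 0\le\Delta\le d.
\]
Standard implementation is thus weakly better under low ability and weakly worse under high ability. It is also the only source of evidence. It produces an outcome $y$ in a finite set, drawn afresh from a full-support distribution $f_\theta$, with $f_G\ne f_B$. Actions and outcomes are public, and nothing else about $\theta$ is observed.

\subsection{Organizations and their memory}

The \emph{memory} is a number $\tau\in\{1,2,\ldots,\infty\}$. Standard implementation is available at a date only if it was used at one of the preceding $\tau$ dates, where date $-1$ counts as a use. If $\tau=1$, a single interruption destroys the procedure for good. If $\tau=\infty$, it can always be revived.

An \emph{organization} is any rule that gives, after every public history, the probability that a released project receives $\M$ when $\M$ is available. Otherwise the project receives $\Hact$. There are no transfers to the adviser.

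This definition includes the equilibrium behavior of workers who have private skills, learning costs and subsidies, provided that they have no private information about $\theta$. Averaging over their private information gives a rule of this kind, and the adviser's equilibrium strategy is a best response to it.

\subsection{Preferences and outcomes}

The adviser maximizes
\[
(1-\delta)\,\E\sum_{t\ge0}\delta^t\,[u_t+r(p_{t+1})],\qquad 0<\delta<1.
\]
The career return $r$ is twice continuously differentiable, with $r''<0$ on $[0,1]$. The \emph{quadratic case} is $r(p)=\beta(2p-p^2)$, as in \citet{LL2026}.

We interpret $\delta$ as the probability that her career continues. Let $N$ be independent of the infinite sequence of play, with $\Prb(N=t+1)=(1-\delta)\delta^t$. Write
\[
X=p_N,\qquad u=u_{N-1}
\]
for her final reputation and the surplus at her last date. Her payoff is $\E[u+r(X)]$, and $\E u$ is discounted average project surplus. Continuation payoffs at date $t$ have the same form, conditional on the history and on $N>t$. An \emph{outcome} is an organization together with a best response of the adviser.

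\subsection{Gradual evidence and a long career}

Fix $p_0,r,U,\Delta,d$, and consider a sequence of economies $(f^n_B,f^n_G,\delta_n,\tau_n)$. Define
\[
\eta_n=\max_y\left|\log\frac{f^n_G(y)}{f^n_B(y)}\right|,\qquad
I_n=\sum_y\frac{[f^n_G(y)-f^n_B(y)]^2}{f^n_G(y)+f^n_B(y)},\qquad
s_n=U(1-\delta_n^{\tau_n}).
\]
Under any behavior, reputation is a martingale whose steps are at most $\eta_n$. The number $I_n$ measures the information in one project. The \emph{stake} $s_n$ is the surplus lost by waiting $\tau_n$ dates for intensive implementation.

\begin{condition}[Gradual evidence]\label{c1} $\eta_n\to0$.\end{condition}
\begin{condition}[A long career]\label{c2} $(1-\delta_n)/I_n\to0$.\end{condition}
\begin{condition}[A limiting stake]\label{c3} $s_n\to s\in[0,U]$.\end{condition}

These conditions are maintained everywhere except in Proposition~\ref{prop:any}. The binary test of \citet{LL2026}, in which $\M$ fails with probability $q_\theta$, provides an example when $d>0$. Let a completed project be worth $\nu_n\to\infty$, let $q_G-q_B=d/\nu_n$ with $q_B\to q\in(0,1)$, and adjust costs to keep $U$ and $\Delta$ fixed. Conditions~\ref{c1} and~\ref{c2} then hold if $(1-\delta_n)\nu_n^2\to0$.

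A distribution $F$ on $[0,1]$ is \emph{attainable} if it is a weak limit point of the laws of $X$ along some sequence of outcomes, one for each economy. Its atom $F(\{0\})$ is the \emph{probability of exposure}. Conditional on low ability, this probability is $F(\{0\})/(1-p_0)$.

We usually omit the index $n$, and set
\[
\xi=\max\{\eta,\,[(1-\delta)/I]^{1/3}\}\to0.
\]
Throughout, $n$ is large and error terms are uniform over histories. We write $\E[Z;E]$ for $\E[Z\one_E]$.

\section{Participation and probation}\label{sec:part}

\subsection{What must the adviser be promised?}

Tests at intermediate beliefs take up a negligible part of a career.

\begin{lemma}\label{lem:fast}
After any history and under any behavior, the probability that $\M$ is used at the last date with $p_{N-1}\in[\xi,1-\xi]$ is at most $(1-\delta)/(\xi^2I)\le\xi$.
\end{lemma}
\begin{proof}
A use of $\M$ at $p\in[\xi,1-\xi]$ generates posterior variance
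\[
p^2(1-p)^2\sum_y\frac{[f_G(y)-f_B(y)]^2}{pf_G(y)+(1-p)f_B(y)}\ge\frac{\xi^2I}{4}.
\]
The total variance of a martingale in $[0,1]$ is at most $1/4$. The expected number of such uses is therefore at most $1/(\xi^2I)$. Each date is the last with probability at most $1-\delta$, independently of play.
\end{proof}

Testing thus contributes to surplus only by driving reputation to zero, where the gain $\Delta$ is collected. Since the adviser values this gain, she welcomes tests at sufficiently low beliefs. Define the tangent to $r$ at $m$ and the gap beneath it by
\[
\ell_m(x)=r(m)+r'(m)(x-m),\qquad D(x,m)=\ell_m(x)-r(x).
\]
The gap is zero at $x=m$ and increases strictly as either argument moves away from the other. In the quadratic case it is $\beta(x-m)^2$. Let
\[
p^*=\max\{m\in[0,1]:D(0,m)\le\Delta\}.
\]
Let $g$ be the concave envelope of $r(p)+\Delta\one\{p=0\}$. It equals $r(0)+\Delta$ at zero, is affine on $[0,p^*]$, and equals $r$ on $[p^*,1]$. If $\Delta=0$, then $p^*=0$ and $g=r$.

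\begin{lemma}\label{lem:part}
For $m\le p_0$, let $E_m$ be the event that $p_t\le m$ for some $t\le N$. Uniformly over outcomes,
\begin{equation}\label{eq:hit}
\E[X-m;E_m]=o(1),\qquad \E[g(X)-r(m)+s;E_m]\ge-o(1).
\end{equation}
The same holds for $m\ge p_0$ and the event that $p_t\ge m$ for some $t\le N$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the first date at which reputation reaches or passes $m$. The event is $\{\sigma\le N\}$, and on it $|p_\sigma-m|\le\eta$. The martingale property gives the first claim.

Outside the event in Lemma~\ref{lem:fast},
\[
u+r(X)\le U+g(X)+O(\xi).
\]
Indeed, $u\le U$ if $\M$ is not used at the last date, and $u\le U+d\xi$ if it is used above $1-\xi$. If it is used below $\xi$, then $u\le U+\Delta$ and $g(X)-r(X)=\Delta-O(\xi)$.

At date $\sigma<N$, the adviser can withhold for $\tau$ dates and then release every project. This yields $r(p_\sigma)+U-s_n$. A best response gives at least as much at every history that it reaches. The conditional expectation of $g(X)$ is therefore at least $r(p_\sigma)-s-o(1)$. If $\sigma=N$, the same bound follows from $g\ge r$.
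\end{proof}

\subsection{Turning approximate incentives into exact ones}

A \emph{probation} is an organization that uses $\M$, when available, until a stopping time determined by the sequence of test results. It then \emph{clears} the adviser and uses $\Hact$ forever. Withheld dates merely pause it. We require clearance no later than the first time that $p\ge1-\xi$.

Suppose that the adviser always releases. Call her \emph{exposed} if $\M$ is used at her last date with $p_{N-1}<\xi$. By Lemma~\ref{lem:fast}, she ends her career cleared or exposed with probability $1-o(1)$. Her continuation payoff after a sequence of results $h$ is consequently
\begin{equation}\label{eq:value}
v(h)=U+\E[r(X)+\Delta\one\{\text{exposed}\}\mid h]+o(1).
\end{equation}
The error term matters, because an adviser who is nearly indifferent might stop and change the outcome entirely. The next lemma, proved in Appendix~\ref{app:construct}, repairs small shortfalls by occasionally clearing her early.

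\begin{lemma}\label{lem:repair}
Let $0<\varepsilon<s_n$. Suppose that a probation satisfies
\[
v(h)\ge r(p)+U-s_n-\varepsilon
\]
at every uncleared $h$, where $p$ is the reputation at $h$. Then random early clearances can be added so that every best response releases every project on the path of play. The probability of an early clearance during the career is at most $2\varepsilon/(s_n-\varepsilon)$.
\end{lemma}

\section{Reputation and the limits of evaluation}\label{sec:main}

\subsection{Which reputations can an organization produce?}

Let $Q$ be the quantile function of a distribution $F$. For an interval $J\subseteq[0,1]$ of positive length, put
\[
m_J=\frac1{|J|}\int_JQ(z)\,dz,\qquad v_J=\frac1{|J|}\int_Jg(Q(z))\,dz.
\]
A \emph{tail} is an interval $[0,\alpha]$ or $[1-\alpha,1]$ with $0<\alpha\le1$. Consider the requirement
\begin{equation}\tag{T}\label{eq:T}
r(m_J)-v_J\le s\qquad\text{for every tail }J.
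\end{equation}
Let $F^\circ$ be obtained from $F$ by spreading its mass in $(0,p^*)$ to the points $0$ and $p^*$, preserving the mean.

\begin{theorem}\label{thm:char}
Suppose that Conditions~\ref{c1}--\ref{c3} hold.
\begin{enumerate}[label=(\roman*)]
\item Every attainable distribution has mean $p_0$ and satisfies \eqref{eq:T}.
\item If $s>0$, and $F$ has mean $p_0$ and satisfies \eqref{eq:T}, then $F^\circ$ is attainable. The organizations can be chosen so that every best response releases every project on the path of play.
\end{enumerate}
In particular, when $s>0$, a distribution with no mass in $(0,p^*)$ is attainable if and only if it has mean $p_0$ and satisfies \eqref{eq:T}.
\end{theorem}

Excluding $(0,p^*)$ costs no information. If $s>0$ and $F$ is attainable, the two parts show that its mean-preserving spread $F^\circ$ is attainable too. When $\Delta=0$, nothing is excluded. In the quadratic case with $\Delta=0$, condition \eqref{eq:T} says that \emph{every tail has variance at most $s/\beta$}.

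For instance, the two points of a binary distribution can then be at most $2\sqrt{s/\beta}$ apart, however unlikely one of them is. A remote chance of disgrace is acceptable at the outset. But the road to it passes through a belief at which the two results are equally likely, and the adviser must be willing to continue there.

\begin{proof}[Proof of part (i)]
The mean is $p_0$ by the martingale property. Take $J=[0,\alpha]$, let $m=m_J\le p_0$, and let $x$ be the essential supremum of $Q$ on $J$. If $x=m$, then $v_J=g(m)\ge r(m)$. Otherwise define
\[
k(p)=g(p)-r(m)+s-\gamma(p-m),
\]
with $\gamma$ chosen so that $k(x)=0$. This function is concave and $k(m)\ge0$. Hence $k\ge0$ on $[m,x]$ and $k\le0$ on $[x,1]$. Since $E_m$ contains $\{X\le m\}$,
\[
k(X)\one_{E_m}\le k(\min\{X,x\}).
\]
By \eqref{eq:hit}, the expectation of the left side is at least $-o(1)$. The right side is continuous in $X$. Passing to the limit,
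\[
0\le\int_0^\alpha k(Q(z))\,dz=\alpha\,[v_J-r(m)+s].
\]
For an upper tail, take $x$ to be the essential infimum, and use $\max\{X,x\}$ and the event of reaching $m$ from below.
\end{proof}

Part (ii) is proved in Appendix~\ref{app:construct}. The organization runs a finite sequence of reviews, each of which narrows the range of quantiles in which the adviser will finish.

\subsection{A path through the best organization}

An example introduces the optimal rule. Take the quadratic case with
\begin{equation}\label{eq:ex}
\beta=100,\quad U=1,\quad\Delta=3,\quad d=4,\quad\tau=\infty,\quad p_0=\tfrac12,
\end{equation}
so that $s=1$. The adviser starts on probation and is promised clearance if her reputation reaches $0.6$. Suppose that it falls to $0.42$. She would now refuse to continue on the original terms, so the target is lowered to $0.52$. It stays there if her reputation improves, and falls again if she reaches a new low.

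The concessions end when her reputation reaches $0.2$. From then on the target is $0.3$, and she accepts the risk of exposure. In the limit she reaches $0.2$ with probability $e^{-3}$, and is then exposed with probability $1/3$. A low-ability adviser is therefore found out with probability $\frac23e^{-3}\simeq0.033$. No organization does better, although her career offers enough evidence to identify her with certainty.

\subsection{The largest probability of exposure}

For $s>0$, define
\[
\pl=\max\{m\in[0,1]:D(0,m)\le s+\Delta\},\qquad
\pu=\min\{m\in[0,1]:D(1,m)\le s\}.
\]
Suppose first that $\pl<\pu$, in which case $p^*<\pl<\pu<1$. For $m\in[\pl,\pu]$, let the target $c(m)\in(m,1]$ solve
\[
D(c(m),m)=s,
\]
and put
\begin{equation}\label{eq:Pi}
\Pi(p)=\begin{cases}
1-\dfrac{p}{c(\pl)},&p\le\pl,\\[2ex]
\left(1-\dfrac{\pl}{c(\pl)}\right)\exp\left(-\displaystyle\int_{\pl}^p\frac{dm}{c(m)-m}\right),&\pl\le p\le\pu,\\[2.5ex]
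\Pi(\pu)\,\dfrac{1-p}{1-\pu},&p\ge\pu.
\end{cases}
\end{equation}
Let $m_t$ be the point of $[\pl,\pu]$ nearest to $\min_{j\le t}p_j$. The \emph{recovery rule} is the probation that clears the adviser as soon as
\[
p_t\ge\min\{c(m_t),1-\xi\}.
\]
If instead $\pl\ge\pu$, put $c\equiv1$ and $\Pi(p)=1-p$. The recovery rule then clears her at $1-\xi$.

\begin{theorem}\label{thm:opt}
Suppose that Conditions~\ref{c1}--\ref{c3} hold with $s>0$.
\begin{enumerate}[label=(\roman*)]
\item Every attainable $F$ satisfies $F(\{0\})\le\Pi(p_0)$. Along every sequence of outcomes,
\[
\limsup\E u\le U+\Delta\,\Pi(p_0).
\]
\item The recovery rule, with early clearances of vanishing probability, attains both bounds. Every best response to it releases every project on the path of play.
\item Suppose that $\pl<\pu$ and $p_0\in[\pl,\pu]$. If the laws of $X$ along a sequence of outcomes converge to a distribution with mass $\Pi(p_0)$ at zero, then $\min\{X,|X-c(m_N)|\}\to0$ in probability.
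\end{enumerate}
Complete learning is attainable if and only if $\pl\ge\pu$.
\end{theorem}

The proof is in Appendix~\ref{app:opt}. Part (iii) shows that dependence on history is unavoidable in the stated range. Under any organization that maximizes exposure, the final reputation of an unexposed adviser is determined by the worst moment of her career.

\begin{corollary}\label{cor:quad}
In the quadratic case with $s>0$, complete learning is attainable if and only if $\sqrt\beta\le\sqrt s+\sqrt{s+\Delta}$. Otherwise, for $\sqrt{(s+\Delta)/\beta}\le p_0\le1-\sqrt{s/\beta}$, the largest attainable probability of exposure is
\[
\Pi(p_0)=\frac{e^{\rho}}{1+\rho}\exp\left(-p_0\sqrt{\beta/s}\right),
\qquad \rho=\sqrt{1+\Delta/s}.
\]
\end{corollary}
\begin{proof}
Put $a=\sqrt{s/\beta}$. Then $\pl=\min\{\rho a,1\}$ and $\pu=\max\{1-a,0\}$. When $\pl<\pu$, the target is $c(m)=m+a$. Substitute in \eqref{eq:Pi}.
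\end{proof}

Compare an adviser who can bind herself at date zero. For large $\beta$, consider the distribution with mean $p_0$ that puts mass $s/(s+\beta p_0^2)$ at zero and the rest at a single point. Its variance is $s/\beta$, so she would accept it. The right to reconsider reduces the probability of exposure from this polynomial order to an exponential one.

\section{The role of memory}\label{sec:memory}

\subsection{How much memory is needed?}

A larger stake relaxes \eqref{eq:T}, so longer memory weakly raises the largest probability of exposure. The relevant comparison is between memory and the length of a career.

\begin{corollary}\label{cor:short}
If $\tau_n(1-\delta_n)\to0$ and $p_0>p^*$, the only attainable distribution is the point mass at $p_0$.
\end{corollary}
\begin{proof}
Here $s=0$. Theorem~\ref{thm:char}(i) with $J=[0,1]$ gives $\int g\,dF\ge r(p_0)=\int\ell_{p_0}\,dF$. Since $p_0>p^*$, we have $g<\ell_{p_0}$ except at $p_0$. Immediate clearance attains the point mass.
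\end{proof}

Thus, when a lost procedure cannot be revived, no fixed finite memory helps to evaluate such an adviser in the limit. Even a long memory may fall well short of a permanent one. Change example \eqref{eq:ex} so that $\delta^\tau\to3/4$. The best probability of exposing a low-ability adviser falls from about $0.033$ to about $0.0007$.

\subsection{Is preserving knowledge enough?}

A worker who knows the procedure and cares only about her own project chooses $\M$ when $p<\Delta/d$. More generally, consider an organization that uses $\M$ exactly when it is available and reputation is below a fixed threshold $p_T$.

\begin{proposition}\label{prop:passive}
Suppose that $p_0<p_T<1$, $D(0,p_0)>s+\Delta$ and $D(p_T,p_0)>s$. Under the threshold organization and any best responses, $X\to p_0$ in probability and $\E u\to U-s$.
\end{proposition}
\begin{proof}
Let $A_1$ be the event that $p_{N-1}\ge p_T$, let $A_2$ be the event that $\M$ is used at the last date, and let $A_3$ be the remaining event. On $A_3$, surplus is positive only if the procedure has been lost.

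Fix an infinite play in which it is lost at a belief below $p_T$, after a last use at date $t-1$. All dates from $t$ onward count toward $A_3$, and they have total weight $\delta^t$. Those with positive surplus have weight at most $\delta^{t+\tau}$. Hence $\E[u;A_3]\le(U-s_n)\Prb(A_3)$, and
\[
\E u\le U-s_n+s_n\Prb(A_1)+(s_n+\Delta)\Prb(A_2).
\]
The option to interrupt at date zero gives
\[
\E u\ge U-s_n+r(p_0)-\E r(X)=U-s_n+\E D(X,p_0).
\]
On $A_1$, $D(X,p_0)\ge D(p_T,p_0)$. On $A_2$, Lemma~\ref{lem:fast} gives $D(X,p_0)=D(0,p_0)-o(1)$ outside an event of vanishing probability. The two displays and the strict inequalities assumed force $\Prb(A_1)$, $\Prb(A_2)$ and $\E D(X,p_0)$ to vanish. Both claims follow.
\end{proof}

In the quadratic case with $p_0<p_T<1$, the hypotheses hold for all $s\in[0,U]$ once $\beta$ is large. They hold in example \eqref{eq:ex} with $p_T=\Delta/d=3/4$. Surplus then falls with memory, and with permanent memory it is zero. Under the recovery rule, the same memory gives surplus above $U$. Preservation removes the interruption in the example of \citet{LL2026}, where $\delta=0.7$. The proposition shows that this conclusion does not extend to gradual evidence and a patient adviser with strong career concerns.

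\subsection{Can workers be induced to follow the rule?}

We now restore the workers of \citet{LL2026}, with the binary test scaled as in Section~\ref{sec:model} and without their external assessments. Each worker chooses how to implement her own project. An inexperienced worker can use $\M$ by paying a reconstruction cost $b\in(0,\Delta)$, which is deducted from surplus. She therefore prefers $\M$ when $p<p_R=(\Delta-b)/d$.

The first worker is experienced. A later worker can become experienced only if her predecessor uses $\M$. She decides privately, before the result is known, at a privately observed cost of at most $\bar\kappa$. Because reconstruction is always possible, $\tau=\infty$ and $s=U$. Reconstruction costs only lower $u$, so the upper bounds above continue to apply.

Let the organization commit to bonuses for workers that depend on the public history, a public lottery and the chosen implementation. Bonuses do not enter the adviser's payoff.

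\begin{proposition}\label{prop:workers}
Suppose that $\bar\kappa<b(1-q)$ and $p_R<c(\pl)$. For large $n$, there is a bonus scheme under which the play in Theorem~\ref{thm:opt}(ii) arises in a sequential equilibrium. The expected discounted average bonus tends to zero.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:repair} to the recovery rule as in Appendix~\ref{app:opt}, taking $\varepsilon_n\to0$ with $\varepsilon_n>(1-\delta_n)b$. Draw each clearance lottery publicly after the release and before the worker moves. When the rule prescribes $\M$, offer a bonus $d$ for it if $p\ge p_R$. When it prescribes $\Hact$, offer a bonus $d$ for it if $p\le p_R$ or if $\M$ was used at the previous date. Every worker then strictly prefers the prescribed action.

During probation, an incoming worker who learns saves $b$ whenever reputation falls and the next lottery does not clear the adviser. The proof of Lemma~\ref{lem:repair} shows that each lottery clears with uniformly vanishing probability. Her expected saving is thus at least $b(1-q)-o(1)>\bar\kappa$, and she learns. After clearance, learning is useless and nobody learns. These strategies determine consistent beliefs about experience at every history.

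The same proof shows that release during probation is worth at least $r(p)+\varepsilon_n$ with an experienced worker. With an inexperienced worker it is worth less by at most $(1-\delta)b$, and so still exceeds $r(p)$. Withholding once yields an average of $r(p)$ and this lower value, and is unprofitable in either state. After clearance, release is optimal because $U>0$.

On the path, bonuses are paid in three circumstances. The first is probation at beliefs in $[p_R,1-\xi]$, which has vanishing weight by Lemma~\ref{lem:fast}. The second is the single date of clearance. The third follows a clearance at $p\le p_R$, which must be an early one because $p_R<c(\pl)$.
\end{proof}

Training is never observed or subsidized directly. The scheme works because testing will resume after any interruption, even if the procedure has to be rebuilt.

\subsection{Does protection require patience?}

The exact formula uses the limit, but exponential protection does not. The next bound applies to a single economy with any $\delta$ and $\tau$. It also allows intensive implementation to produce public assessments, as in \citet{LL2026}. Its proof is the usual argument for the John--Nirenberg inequality.

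\begin{proposition}\label{prop:any}
In the quadratic case, suppose that withholding produces no evidence and that no date moves reputation by more than $\eta$. Put $\bar a=\sqrt{(U+\Delta)/\beta}$. In every outcome and for every integer $k\ge1$,
\[
\Prb\Big(\min_{t\le N}p_t\le p_0-k(2\bar a+\eta)\Big)\le4^{-k}.
\]
\end{proposition}
\begin{proof}
Withholding forever yields $r(p_t)$, and $u\le U+\Delta$. Hence the conditional variance of $X$ is at most $\bar a^2$ at every history on the path. By Kolmogorov's maximal inequality, a further fall of $2\bar a$ during the career has conditional probability at most $1/4$. Each such fall overshoots by at most $\eta$, so the event requires $k$ of them in succession.
\end{proof}

\section{Discussion and conclusion}\label{sec:conclusion}

An organization that wants to evaluate its adviser needs the means to test her and her continuing consent to their use. With gradual evidence and a long career, the first determines her stake, and the second imposes one inequality on each tail of her final reputation. Together they determine the greatest chance of exposing a low-ability adviser and the greatest project surplus.

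Several restrictions delimit these conclusions. The two theorems are limit results and do not give the exact optimum for a fixed test or discount factor. Attaining the bounds uses commitment, although the bounds also apply to organizations that lack it. The surplus criterion omits the adviser's career returns and the workers' learning costs. An adviser who knew her ability, or who could be insured against reputational risk, would pose a different problem.

Within these limits, the means to add to the public record are not enough. When career concerns are strong, even an organization that never forgets must let almost all low-ability advisers finish their careers unexposed.

\appendix
\section{Construction of organizations}\label{app:construct}

\subsection{Proof of Lemma~\ref{lem:repair}}

For a bounded function $w$ on uncleared sequences of results, define
\[
(\cC w)(h)=(1-\delta)\,[U+\Delta-dp+\E r(p')]+\delta\,\E w(h').
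\]
Here $h'$ and $p'$ follow one more test, and $w(h')$ is read as $U+r(p')$ if $h'$ is cleared. The operator $\cC$ is a monotone contraction with fixed point $v$. Put
\[
f(h)=r(p)+U-s_n+\varepsilon,
\]
and let $w$ be the bounded solution of $w=\max\{f,\cC w\}$. By hypothesis $f\le v+2\varepsilon$. Thus $v$ is a subsolution and $v+2\varepsilon$ is a supersolution, so $v\le w\le v+2\varepsilon$. It follows that $e=w-\cC w$ lies in $[0,2\varepsilon]$.

After a release at $h$, let the organization clear the adviser at once with probability
\[
\lambda(h)=\frac{e(h)}{U+r(p)-(\cC w)(h)}
\]
if $e(h)>0$, and with probability zero otherwise. When $e>0$, we have $\cC w<f=w$, and the denominator equals $e+s_n-\varepsilon$. Hence $\lambda<1$ and $\lambda\le e/(s_n-\varepsilon)$. By construction,
\[
w=\lambda\,[U+r(p)]+(1-\lambda)\,\cC w,
\]
so $w$ is the value of always releasing under the amended rule.

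Regard a run of withheld dates, followed by a release if the run is finite, as one decision. At an uncleared $h$, withholding for $k$ dates with $1\le k<\tau$ and then complying yields
\[
(1-\delta^k)r(p)+\delta^kw(h)<w(h).
\]
Withholding for $\tau$ or more dates yields at most $r(p)+U-s_n<w(h)$. After clearance, release is strictly better because $U>0$. The one-step deviation principle shows that immediate release is the unique optimal decision.

Finally, $w-v=e+\delta\,\E[(w-v)(h')]$. Iterating along the unamended probation, with $e=0$ after clearance, gives $\E\sum_t\delta^te(h_t)\le2\varepsilon$. Since $\Prb(N>t)=\delta^t$, the probability of an early clearance during the career is at most
\[
\E\sum_t\delta^t\lambda(h_t)\le\frac{2\varepsilon}{s_n-\varepsilon}.
\]
This proves the lemma.

\subsection{From tails to a sequence of reviews}

\begin{lemma}\label{lem:intervals}
If $F$ satisfies \eqref{eq:T}, then $r(m_J)-v_J\le s$ for every interval $J$.
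\end{lemma}
\begin{proof}
We may assume that $Q$ is not almost everywhere constant on $J$. Let $m=m_J$ and $\Psi(z)=\int_0^z(Q-m)$. This function is convex and takes equal values at the ends of $J$. The set
\[
J'=\{z:\Psi(z)\le\min\{\Psi(0),\Psi(1)\}\}
\]
is therefore a tail containing $J$, and $\Psi$ takes equal values at its ends. Thus $m_{J'}=m$.

Let $L$ be the affine function that agrees with $g$ at the essential infimum and supremum of $Q$ on $J$. By concavity, $g(Q)\ge L(Q)$ on $J$ and $g(Q)\le L(Q)$ on $J'\setminus J$, almost everywhere. If $J'\setminus J$ has positive length, the average of $Q$ on it is $m$, so the average of $g(Q)$ on it is at most $L(m)\le v_J$. In either case $v_J\ge v_{J'}\ge r(m)-s$.
\end{proof}

Write $z_J=(m_J,v_J)$. The next lemma is Vasyunin's splitting argument.

\begin{lemma}\label{lem:split}
Suppose that $F$ satisfies \eqref{eq:T}, and let $\varepsilon>0$. There is $\omega\in(0,1/2)$ such that every interval $J$ splits into a left part $J_-$ and a right part $J_+$, each of length at least $\omega|J|$, with
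\[
r(p)-v\le s+\varepsilon\qquad\text{for all $(p,v)$ on the segment }[z_{J_-},z_{J_+}].
\]
\end{lemma}
\begin{proof}
For $\alpha=|J_-|/|J|$, we have $z_J=\alpha z_{J_-}+(1-\alpha)z_{J_+}$. Let $e_\pm(\alpha)$ be the maximum of $r(p)-v-s$ on $[z_J,z_{J_\pm}]$. Both are continuous in $\alpha$. The function being maximized is concave, and it is nonpositive at $z_J$ by Lemma~\ref{lem:intervals}. Hence $e_-$ and $e_+$ cannot both be positive.

All these points lie in a fixed bounded set, and $|z_{J_+}-z_J|=\alpha|z_{J_+}-z_{J_-}|$. For a small $\omega$ independent of $J$, it follows that $e_+(\omega)\le\varepsilon$, and likewise $e_-(1-\omega)\le\varepsilon$. The sets $\{e_->\varepsilon\}$ and $\{e_+>\varepsilon\}$ are thus disjoint, relatively open, proper subsets of $[\omega,1-\omega]$. By connectedness they do not cover it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}(ii)}

\paragraph{A finite tree.}
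Fix $\varepsilon\in(0,s/4)$. Starting from $[0,1]$, apply Lemma~\ref{lem:split} repeatedly. Stop at an interval when its length is at most $\varepsilon$ or $Q$ is almost everywhere constant on it. This gives a finite tree. Label each node $J$ by $m_J$. The root has label $p_0$, and the label of an internal node lies strictly between those of its children.

Because $Q$ is monotone with values in $[0,1]$, replacing it by its average on each leaf changes it by at most $\varepsilon$ in $L^1$. Now give each leaf with a label in $(0,p^*)$ two children, labelled $0$ and $p^*$. Move down the tree with the probabilities that make the label a martingale. On the original tree these are the relative lengths. Let $F_\varepsilon$ be the distribution of the final label. The operation $F\mapsto F^\circ$ is weakly continuous, so $F_\varepsilon\to F^\circ$ as $\varepsilon\to0$.

For a continuous function $\varphi$, let $V_i^\varphi$ be the expectation of $\varphi$ at the final label, starting from node $i$. For an internal node, let $V_i^\varphi(p)$ be the affine interpolation of its children's values. At a leaf $J$ of the original tree, $V^g_J=g(m_J)\ge v_J$ by Jensen's inequality. Averaging gives $V_J^g\ge v_J$ at all its nodes. At an added split, $V_i^g(p)=g(p)\ge r(p)$. Lemma~\ref{lem:split} therefore yields
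\begin{equation}\label{eq:tree}
V_i^g(p)\ge r(p)-s-\varepsilon
\end{equation}
for every internal node $i$ and every $p$ between its children's labels.

\paragraph{A probation.}
In economy $n$, start at the root. At an internal node, use $\M$ until reputation reaches or passes the label of a child, and then move to that child. Treat the label $1$ as reached at $1-\xi$. Clear the adviser on reaching a leaf. A leaf labelled $0$ is never reached, so testing continues as reputation approaches zero. For large $n$, reputation on arrival at an internal node lies strictly between the two new thresholds.

Suppose that the adviser always releases. Let $Z_t=V_i^\varphi(p_t)$ while the current node $i$ is internal, and $Z_t=V_i^\varphi$ at a leaf. This process is a martingale apart from a correction of size $O(\xi)$ at each of the boundedly many changes of node.

If she is cleared, $X$ is within $\xi$ of a positive leaf label. If she is exposed, the lower child of the current node has label zero and $X<2\xi$. In both cases $Z_N=\varphi(X)+o(1)$. Lemma~\ref{lem:fast} gives
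\[
\E[\varphi(X)\mid h]=V_i^\varphi(p)+o(1)
\]
at every uncleared history. In particular, the law of $X$ converges to $F_\varepsilon$.

\paragraph{Incentives.}
All positive leaf labels are at least $p^*$. Hence
\[
r(X)+\Delta\one\{\text{exposed}\}=g(X)+o(1)
\]
whenever the adviser is cleared or exposed. By \eqref{eq:value} and \eqref{eq:tree}, for large $n$,
\[
v(h)=U+V_i^g(p)+o(1)\ge r(p)+U-s_n-2\varepsilon.
\]
Lemma~\ref{lem:repair} now gives an outcome in which every project is released. Its law of $X$ differs from that of the probation by at most $4\varepsilon/(s_n-2\varepsilon)$ in total variation. Letting $\varepsilon$ tend to zero sufficiently slowly with $n$ gives outcomes whose laws converge to $F^\circ$. This completes the proof of Theorem~\ref{thm:char}.

\section{Verification of the optimal rule}\label{app:opt}

We assume that $\pl<\pu$ until the last subsection. Put $A(m)=r'(m)-r'(c(m))>0$. Implicit differentiation and \eqref{eq:Pi} give, on $[\pl,\pu]$,
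\begin{equation}\label{eq:ode}
c'(m)=-\frac{r''(m)\,[c(m)-m]}{A(m)}>0,\qquad \Pi'(m)=-\frac{\Pi(m)}{c(m)-m}.
\end{equation}

\subsection{An inequality for the atom at zero}

\begin{lemma}\label{lem:cert}
Let $p\in[\pl,\pu]$. Let $X$ and $Y$ be random variables in $[0,1]$ with $Y\le\min\{X,p\}$. Suppose that
\begin{equation}\label{eq:XY}
\E[X-m;Y\le m]=0,\qquad\E[g(X)-r(m)+s;Y\le m]\ge0
\end{equation}
for $m=p$ and for almost every $m\in[\pl,p]$. Then $\Prb(X=0)\le\Pi(p)$. Equality requires that $X\in\{0,c(\max\{Y,\pl\})\}$ almost surely.
\end{lemma}
\begin{proof}
Define
\[
\mu(m)=\frac{\Pi(m)}{[c(m)-m]A(m)},\qquad
\Lambda(m,x,v)=\mu(m)\,[\ell_{c(m)}(x)-v].
\]
By \eqref{eq:ode},
\[
\frac{\mu'}{\mu}=-\frac1{c-m}-\frac{c'-1}{c-m}-\frac{r''(m)-r''(c)c'}{A}=\frac{r''(c)\,c'}{A}<0.
\]
The equation $D(c(m),m)=s$ gives the identity
\[
\ell_{c(m)}(x)-\ell_m(x)+s=A(m)\,[c(m)-x].
\]
Evaluate it at $x=m$. Then evaluate it at $x=0$ and $m=\pl$, where $\ell_{\pl}(0)-s=g(0)$. We obtain
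\begin{equation}\label{eq:norm}
\Lambda(m,m,r(m)-s)=\Pi(m),\qquad\Lambda(\pl,0,g(0))=1.
\end{equation}
Differentiate the first equality in $m$. The last two arguments contribute $-\mu A=\Pi'$. The partial derivative $\Lambda_1$ in the first argument therefore vanishes at $(m,m,r(m)-s)$. Since it is affine in $(x,v)$,
\[
\Lambda_1(m,x,v)=-\mu'(m)\,[v-r(m)+s]+\chi(m)(x-m)
\]
for a continuous function $\chi$.

With $\widehat Y=\max\{Y,\pl\}$, we have
\[
\Lambda(p,X,g(X))=\Lambda(\widehat Y,X,g(X))+\int_{\pl}^p\one\{Y\le m\}\,\Lambda_1(m,X,g(X))\,dm.
\]
The integral has nonnegative expectation by \eqref{eq:XY} and $\mu'<0$. The left side has expectation at most $\Pi(p)$, by \eqref{eq:XY} at $m=p$ and \eqref{eq:norm}. Hence
\[
\E\Lambda(\widehat Y,X,g(X))\le\Pi(p).
\]
Because $c(m)>p^*$, the tangent $\ell_{c(m)}$ lies above $g$ and touches it only at $c(m)$. The last integrand is therefore nonnegative, and vanishes only if $X=c(\widehat Y)$. On $\{X=0\}$ it equals one, by \eqref{eq:norm}. Both claims follow.
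\end{proof}

\subsection{Proof of parts (i) and (iii)}

Let $F$ be attainable, with $\pi=F(\{0\})>0$. By Theorem~\ref{thm:char}(i) and Lemma~\ref{lem:intervals}, the conditional distribution on any interval of quantiles satisfies \eqref{eq:T}. We first bound the atom of any distribution that satisfies \eqref{eq:T} and has its mean in $[\pl,\pu]$, and then reduce the other cases to this one.

Suppose that $p_0\in[\pl,\pu]$. Take $z$ uniform on $(0,1)$, and put $X=Q(z)$ and $Y=m_{[0,z]}$. Then $Y\le X$, and $Y$ rises continuously from $0$ to $p_0$. For $m\in[\pl,p_0]$, the event $\{Y\le m\}$ is a lower tail with mean $m$. Thus \eqref{eq:T} gives \eqref{eq:XY}, and $\pi\le\Pi(p_0)$.

Suppose that $p_0>\pu$. Some lower tail $[0,\alpha]$ has mean $\pu$, and it contains the whole atom at zero. Since $Q\le1$, we have $\alpha(1-\pu)\le1-p_0$. The first case gives $\pi\le\alpha\Pi(\pu)\le\Pi(p_0)$.

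Suppose that $p_0<\pl$. We must show that $|\{Q>0\}|\ge p_0/c(\pl)$. This is immediate if $Q\le\pl$ almost everywhere. Otherwise some upper tail $J$ has mean $\pl$, and the first case gives
\[
|J\cap\{Q>0\}|\ge|J|\,[1-\Pi(\pl)]=\frac1{c(\pl)}\int_JQ.
\]
Outside $J$, $Q\le\pl<c(\pl)$, so the corresponding inequality holds there too. Add the two.

For surplus, Lemma~\ref{lem:fast} gives $\E u\le U+\Delta\Prb(X<2\xi)+o(1)$. Along any subsequence on which the laws converge to $F$, we have $\limsup\Prb(X<2\xi)\le F(\{0\})$. Since the set of distributions on $[0,1]$ is weakly compact, this proves part (i).

For part (iii), take any weak limit point $(X,Y)$ of $(p_N,\min_{t\le N}p_t)$. Lemma~\ref{lem:part} gives \eqref{eq:XY} at $m=p_0$ and at every smaller $m$ that is not an atom of $Y$. The equality case of Lemma~\ref{lem:cert} shows that
\[
\min\{X,|X-c(\max\{Y,\pl\})|\}=0
\]
almost surely. This function is continuous in $(X,Y)$, which proves the claim.

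\subsection{Proof of part (ii)}

Suppose that the adviser always releases under the recovery rule. For a twice continuously differentiable function $\varphi$ on $[\pl,\pu]$, put
\[
Z_t^\varphi=\varphi(m_t)+\varphi'(m_t)(p_t-m_t).
\]
Then
\[
Z^\varphi_{t+1}-Z^\varphi_t=\varphi'(m_t)(p_{t+1}-p_t)+\int_{m_t}^{m_{t+1}}\varphi''(m)(p_{t+1}-m)\,dm.
\]
The first term is a martingale increment. The second is nonzero only if $p_{t+1}\le m_{t+1}<m_t\le p_t$. As $m_t$ is monotone, the absolute values of these second terms sum to at most $\eta\max|\varphi''|$. Hence
\begin{equation}\label{eq:AY}
\E[Z_N^\varphi\mid h_t,\,N>t]=Z_t^\varphi+o(1).
\end{equation}

For large $n$, clearance occurs neither at date zero nor at a step that lowers $m_t$. Thus $|X-c(m_N)|\le\xi$ if the adviser is cleared. If she is exposed, $m_N=\pl$ and $X<2\xi$. The definitions of $c$ and $\pl$, together with \eqref{eq:ode}, give in both cases
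\[
Z_N^r-s=r(X)+\Delta\one\{\text{exposed}\}+o(1),\qquad
Z_N^\Pi=\one\{\text{exposed}\}+o(1).
\]
By \eqref{eq:value} and \eqref{eq:AY}, the value of always releasing is
\[
v(h_t)=U-s+\ell_{m_t}(p_t)+o(1)\ge r(p_t)+U-s_n-o(1).
\]
Lemma~\ref{lem:repair} therefore applies with some $\varepsilon_n\to0$, and the early clearances have vanishing probability. The probability of being exposed converges to
\[
Z_0^\Pi=\Pi(m_0)+\Pi'(m_0)(p_0-m_0)=\Pi(p_0),
\]
because the outer branches of \eqref{eq:Pi} are tangent to the middle one. Surplus converges to $U+\Delta\Pi(p_0)$. Every limit point of the laws of $X$ has mass at least $\Pi(p_0)$ at zero, and by part (i) exactly that mass.

\subsection{Complete learning}

If $\pl<\pu$, then $c(\pl)<1$. The ratio $\Pi(p)/(1-p)$ is below one on $(0,\pl]$, nonincreasing on $[\pl,\pu]$ by \eqref{eq:ode}, and constant thereafter. Complete learning requires mass $1-p_0$ at zero and is therefore unattainable.

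Suppose finally that $\pl\ge\pu$. The bound $F(\{0\})\le1-p_0$ follows from the mean, and the surplus bound follows as above. Take $m\in[\pu,\pl]$. Then $\ell_m(0)\le r(0)+\Delta+s$ and $\ell_m(1)\le r(1)+s$. Under the probation that clears at $1-\xi$, the martingale property and Lemma~\ref{lem:fast} show that an adviser with reputation $p$ is exposed with probability $1-p+o(1)$. By \eqref{eq:value},
\[
v(h)=U+(1-p)[r(0)+\Delta]+p\,r(1)+o(1)\ge U+\ell_m(p)-s-o(1).
\]
Since $\ell_m\ge r$, Lemma~\ref{lem:repair} applies with some $\varepsilon_n\to0$. Both bounds are attained and learning is complete. This completes the proof of Theorem~\ref{thm:opt}.

\end{document}
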